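# A SHORT PROOF OF THE CONVERGENCE OF MOMENTS OF STATISTICAL ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Jeganathan (1982a) proved, for dependent observations and a vector parameter, that all moments of maximum likelihood, maximum probability and Bayes estimators converge to those of a mixed normal law. We give one short proof for the three estimators. It rests on an explicit random radius, with a bounded moment of any prescribed order, which controls the likelihood ratio along each sample path. The same radius bounds the estimators and supplies the compactness that identifies their limit. The only result quoted, beyond basic analysis and probability, is the martingale central limit theorem.

## 1. Introduction

Ibragimov and Khasminskii (1972–73) obtained the convergence of moments of estimators by studying the likelihood ratio as a random function of a real parameter. Jeganathan (1982a), cited below as J., reached the same conclusion for a vector parameter, dependent observations and mixed normal limits. His Theorems 4, 5 and 6 concern maximum likelihood estimators (MLE), maximum probability estimators (MPE) and Bayes estimators respectively. Their proofs use a modulus of continuity, a union bound over a fine grid, and a separate tail estimate for each estimator. The Bayes case also compares the posterior with a normal density centred at the MLE. The expansion of the likelihood and the three limit laws are taken from a companion paper (Jeganathan, 1982b).

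Later treatments work under other hypotheses. Ibragimov and Khasminskii (1981) assume moment bounds for the increments of the likelihood ratio and exponential decay of the expectation of its square root. Yoshida (2011) developed a general theory of polynomial large deviation inequalities, and Ogihara (2013) applied it to general loss functions. The simplified account of Yoshida (2021) quotes the large deviation inequality, uses weak convergence of random fields, and treats the MLE and the posterior mean separately. Nishiyama (2010) and Negri and Nishiyama (2012) give short arguments for M- and Z-estimators, starting from high moments of the fluctuations of the criterion or of its derivatives. Such bounds are not among the assumptions of J., which give only a first moment for the supremum of the score and no second derivative.

Here we prove the three theorems of J. together, directly from his assumptions. If the likelihood ratio is not small at a distant point, then either its logarithm is very steep there or the ratio is not small on a whole ball. Each possibility makes a certain random variable of bounded mean exceed a high power of the distance. This gives a radius beyond which the ratio is small, and the estimators can then be handled one sample point at a time. No grid, chaining, weak convergence of processes or normal approximation to the posterior is needed.

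Several ideas are borrowed. Theorem 1 is Theorem 1 of J., and we prove it by the square root method of LeCam (1970). Playing pointwise tails of high order against a polynomial Lipschitz bound is the idea of Theorem 2 of J. Controlling a whole path by one integral is familiar from Garsia, Rodemich and Rumsey (1970). Lemma 1 is a pathwise form of the comparison of central and tail masses found in J., in Ibragimov and Khasminskii (1981) and in Ogihara (2013). Lemma 2 is a strict case of the inequality of Anderson (1955). Our contribution is the radius and the reduction of all three theorems to it.

The assumptions are listed in Section 2, the radius is constructed in Section 3, and the main result is proved in Section 4. Section 5 comments on the assumptions and is not needed for the proof.

## 2. Assumptions

The observations $X_1,X_2,\dots$ are defined on $(\mathscr X,\mathscr A,P_\theta)$, where $\theta$ lies in an open set $\Theta\subseteq R^k$. Let $f_j(\theta)$ be the conditional density of $X_j$ given $X_1,\dots,X_{j-1}$ with respect to a $\sigma$-finite measure $\mu_j$. Probabilities and expectations refer to the true value $\theta_0\in\Theta$. We write $E_j$ for conditional expectation given $\mathscr A_j=\sigma(X_1,\dots,X_j)$, with $E_0=E$. The normalising matrices $\delta_n$ are non-random and invertible, and $\|\delta_n\|\to0$.

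J. states and uses his conditions at the points $\theta_0+\delta_nh$ without restricting $h$. We need them only on some convex open set $\Theta^*\supseteq\Theta$ on which the densities are given. The unrestricted reading is $\Theta^*=R^k$. If $\Theta$ is convex, as in the Markov chain example of J., one may take $\Theta^*=\Theta$. Section 5 shows that the result is false without some convention of this kind.

Put $H_n=\{h:\theta_0+\delta_nh\in\Theta^*\}$ and, with sums and products over $1\le j\le n$,

$$Z_n(h)=\prod\frac{f_j(\theta_0+\delta_nh)}{f_j(\theta_0)},\qquad \eta_j=\nabla\log f_j,\qquad \xi_j=\eta_jf_j^{1/2},$$

$$\zeta_{nj}=\delta_n'\eta_j(\theta_0),\qquad S_n=\sum\zeta_{nj}=\nabla\log Z_n(0).$$

The following conditions, numbered as in J., are in force throughout.

(A.1) : Each $f_j(\theta)$ is absolutely continuous in $\theta$ along segments.

(A.2) : For $\mu_1\times\dots\times\mu_j$ almost all observations, $\log f_j(\theta)$ is finite and differentiable at every $\theta$.

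(A.3) : $E|\zeta_{nj}|^2<\infty$ for all $j\le n$.

(A.4) : For each $h$,
$$\sup_{0\le t\le1}\sum E\int\big|h'\delta_n'[\xi_j(\theta_0+t\delta_nh)-\xi_j(\theta_0)]\big|^2d\mu_j\to0 .$$

(A.5) : $E_{j-1}\eta_j(\theta_0)=0$ for all $j$.

(A.6) : $\sum E[|h'\zeta_{nj}|^2I(|h'\zeta_{nj}|>\varepsilon)]\to0$ for each $h$ and $\varepsilon>0$.

(A.7) : $\sum E_{j-1}[\zeta_{nj}\zeta_{nj}']$ converges in probability to an a.s. positive definite random matrix $T$.

(A.8) : $\sup_n\sum E|\zeta_{nj}|^2<\infty$.

(A.9) : There are $C,p>0$ such that $E\Delta_{ni}\le C(1+i)^p$ for all large $n$ and all integers $i\ge0$, where
$$\Delta_{ni}=\sup\{|\nabla\log Z_n(h)-S_n| : h\in H_n,\ i\le|h|\le i+1\}.$$

(A.10) : For each $N>0$ there are $n_0$ and $C_N$ such that
$$P[Z_n(h)\ge|h|^{-N}]\le C_N|h|^{-N}\qquad(n\ge n_0,\ h\in H_n,\ |h|\ge1).$$

*Remark* : We have supplied the transposes, the factor $t$ in (A.4) and the expectation sign in (A.7). In (A.9), J. writes the bound $Ci^p$, which implies ours. His further conditions (A.11) and (A.12) are not used; see Section 5.

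Below, "large $n$" always refers to a non-random threshold. Lebesgue measure is scaled so that the unit ball has volume one. The vector $Z$ is standard $k$-variate normal and independent of $T$.

## 3. Study of the likelihood ratio

We quote the stable martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1; Häusler and Luschgy, 2015, Theorem 6.1) in the following form. Let $d_{nj}$, $j\le n$, be square integrable martingale differences for the fixed filtration $(\mathscr A_j)$. Suppose that $\sum E[d_{nj}^2I(|d_{nj}|>\varepsilon)]\to0$ for each $\varepsilon>0$, and that $\sum E_{j-1}d_{nj}^2$ tends in probability to a finite random variable $\sigma^2$. Then
$$E\Big[U\exp\Big(i\sum d_{nj}\Big)\Big]\to E[Ue^{-\sigma^2/2}]$$
for every bounded random variable $U$.

**Theorem 1** : *The pair $(S_n,T)$ converges in law to $(T^{1/2}Z,T)$, and for each $h$*
$$\log Z_n(h)-h'S_n+\tfrac12h'Th\to0\quad\text{in probability}.\tag{1}$$

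*Proof* : For the first assertion take $d_{nj}=h'\zeta_{nj}$, and let $U$ be a bounded function of $T$.

For the second, put
$$x_j=\tfrac12h'\zeta_{nj},\qquad y_j=[f_j(\theta_0+\delta_nh)/f_j(\theta_0)]^{1/2}-1,\qquad q=\tfrac14h'Th.$$
By (A.1) and (A.2),
$$(y_j-x_j)f_j^{1/2}(\theta_0)=\tfrac12\int_0^1h'\delta_n'[\xi_j(\theta_0+t\delta_nh)-\xi_j(\theta_0)]\,dt,$$
so Schwarz's inequality and (A.4) give
$$\sum E(y_j-x_j)^2\to0.\tag{2}$$
Splitting $x_j^2$ according as $|x_j|\le\varepsilon$ or not, and using orthogonality for the first part, we get
$$E\Big|\sum(x_j^2-E_{j-1}x_j^2)\Big|\le\varepsilon\Big(\sum Ex_j^2\Big)^{1/2}+2\sum E[x_j^2I(|x_j|>\varepsilon)].$$
Hence (A.6)–(A.8) give, in probability,
$$\sum E_{j-1}x_j^2\to q,\qquad\sum x_j^2\to q,\qquad\max_j|x_j|\to0.$$
By (2) and Minkowski's inequality, these three relations also hold for the $y_j$.

By (A.5) and (2), the martingale sum $\sum(y_j-x_j-E_{j-1}y_j)$ tends to zero in mean square. Also $E_{j-1}(1+y_j)^2=1$, that is, $2E_{j-1}y_j=-E_{j-1}y_j^2$. Thus $2\sum y_j=h'S_n-q+o_P(1)$, and
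$$\log Z_n(h)=2\sum\log(1+y_j)=2\sum y_j-\sum y_j^2+o_P(1)=h'S_n-2q+o_P(1).\qquad\square$$

The next result is the main step.

**Theorem 2** : *Let $\kappa>0$ and $\gamma=\kappa+2p+4$. For any $D>0$ and $\rho\ge3$ there are random variables $R_n\ge\rho$ with $\limsup ER_n^\kappa<\infty$ and the following property. For large $n$, almost surely, for all $r\ge R_n$ and $h\in H_n$,*
$$|\nabla\log Z_n(h)|\le r^\gamma\qquad\text{if }|h|\le r+1,\tag{3}$$
$$Z_n(h)\le r^{-D}\qquad\text{if }|h|=r.\tag{4}$$

*Proof* : Choose $N\ge2D+2$ with $(N-k-1)/2\ge\kappa+k(\gamma+2)$, and define
$$K_n=|S_n|+\sum_{i\ge0}\frac{\Delta_{ni}}{(1+i)^{p+2}},\qquad V_n=\int_{v\in H_n,\,|v|\ge1}|v|^{N-k-1}I\big(Z_n(v)\ge|v|^{-N}\big)\,dv,$$
$$R_n=\rho+(K_n+V_n)^{1/\kappa}.$$
For large $n$, $EK_n$ is bounded by (A.5), (A.8) and (A.9). By Fubini's theorem and (A.10),
$$EV_n\le C_N\int_{|v|\ge1}|v|^{-k-1}dv<\infty.$$
So $\limsup ER_n^\kappa<\infty$.

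If $r\ge R_n$ and $|h|\le r+1$, then
$$|\nabla\log Z_n(h)|\le K_n(1+|h|)^{p+2}\le r^\kappa(r^2)^{p+2}=r^\gamma,$$
which is (3).

Suppose that $|h|=r\ge R_n$ and $Z_n(h)>r^{-D}$. Put $\tau=r^{-\gamma-2}$. For large $n$ the convex set $H_n$ contains the unit ball, so it contains the ball of radius $\tau$ about $(1-\tau)h$. Each point $v$ of the latter ball satisfies $|v-h|\le\tau(r+1)\le r^{-\gamma}$. Hence $|v|\ge r-1\ge r^{1/2}$ and, by (3) and the mean value theorem,
$$Z_n(v)\ge e^{-1}Z_n(h)\ge r^{-D-1}\ge|v|^{-N}.$$
The whole ball therefore contributes to $V_n$, and
$$V_n\ge r^{(N-k-1)/2}\tau^k\ge r^\kappa\ge R_n^\kappa>V_n.$$
This contradiction proves (4). $\square$

It matters below that $\gamma$ does not depend on $D$.

## 4. Convergence of moments

Let $L_n=\prod f_j$ on $\Theta$ and $L_n=0$ elsewhere. As in J., the following estimators are supposed to exist and to be measurable. They need not be unique.

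(a) *Maximum likelihood estimators.* These maximise $L_n$ over $\Theta$.

(b) *Maximum probability estimators.* For a fixed $b>0$, these maximise in $\phi$ the integral of $L_n$ over $\{\theta:|\delta_n^{-1}(\theta-\phi)|\le b\}$.

(c) *Bayes estimators.* For a fixed $a>0$ (J. takes $a\ge1$), these minimise in $\phi$
$$\int_\Theta|\delta_n^{-1}(\theta-\phi)|^aL_n(\theta)\pi(\theta)\,d\theta.$$
As in J., the prior density $\pi$ is positive and continuous, and $\pi(\theta_0+\delta_nh)\le c|h|^p$ for $|h|\ge h_0$, where $c$ and $h_0$ are constants. By enlarging the exponents we may use the same $p$ as in (A.9).

**Theorem 3** : *Assume* (A.1)–(A.10). *Let $\theta_n$ be a sequence of estimators of type* (a), (b) *or* (c), *and put $u_n=\delta_n^{-1}(\theta_n-\theta_0)$. Then $u_n-T^{-1}S_n\to0$ in probability, and for every $m>0$*
$$\lim_{n\to\infty}E|u_n|^m=E|T^{-1/2}Z|^m<\infty.$$

We first put the three cases in a common form and prove two lemmas. Whichever of $\pi,a,b$ does not occur in the case at hand is set equal to 1. Let $\Omega_n=\{h:\theta_0+\delta_nh\in\Theta\}$; this set contains any given ball for large $n$. Define
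$$Y_n(h)=Z_n(h)\,\pi(\theta_0+\delta_nh)/\pi(\theta_0)\quad\text{on }\Omega_n,\qquad Y_n=0\quad\text{elsewhere}.$$
The ratio of priors tends to 1 uniformly on balls, and for large $n$ it is at most a fixed multiple of $(1+|h|)^p$. In cases (a), (b) and (c) respectively, let $M(Y,u)$ denote
$$Y(u),\qquad\int_{|h-u|\le b}Y(h)\,dh,\qquad-\int|h-u|^aY(h)\,dh.$$
All that we use about the estimator is
$$M(Y_n,u_n)\ge M(Y_n,v)\qquad\text{for every }v\in\Omega_n.\tag{5}$$

Fix $m>0$, and take $R_n$ from Theorem 2 with
$$\kappa=m+1,\qquad D=k\gamma+k+a+p+1.$$
By (4), for large $n$,
$$Y_n(h)\le C_1|h|^{p-D}\qquad\text{for }|h|\ge R_n.\tag{6}$$
Here and below, $C_1$ and $C_2$ are constants that do not depend on $n$ or $\rho$. Since $EZ_n(h)=1$, the function $Y_n$ is a.s. locally integrable, so by (6) the integrals defining $M$ are finite.

**Lemma 1** : *If the constant $\rho$ is large enough, then $|u_n|\le3R_n$ a.s. for large $n$.*

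*Proof* : Write $R=R_n$ and $\beta=\min(1,2^a-1)$. Since $Z_n(0)=1$, (3) gives $Y_n\ge1/(2e)$ on the ball $|h|\le R^{-\gamma}$, whose volume is $R^{-k\gamma}$. Together with (6) this yields
$$\int_{|h|>R}|h|^aY_n\,dh\le C_2R^{-k\gamma-1}<\beta\int_{|h|\le R^{-\gamma}}Y_n\,dh,\tag{7}$$
provided that $\rho>2eC_2/\beta$. Take also $\rho\ge\max(3,b,1/b)$. By (5), it suffices to show that $M(Y_n,u)<M(Y_n,0)$ whenever $|u|>3R$.

(a) By (4), $Y_n(u)<1=Y_n(0)$.

(b) The ball of radius $b$ about $u$ lies in $\{|h|>R\}$, while the one about $0$ contains $\{|h|\le R^{-\gamma}\}$. Now apply (7).

(c) The difference $|h-u|^a-|h|^a$ is at least $(2R)^a-R^a\ge\beta$ for $|h|\le R$, and at least $-|h|^a$ elsewhere. By (7), its integral against $Y_n$ is positive. $\square$

**Lemma 2** : *Let $G(h)=\exp(h's-\frac12h'Th)$, where $s\in R^k$ and $T$ is positive definite. In each of the three cases, $T^{-1}s$ is the only maximiser of $M(G,\cdot)$.*

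*Proof* : After a translation and a rotation, $G$ is proportional to $\prod_i\exp(-\lambda_ih_i^2/2)$ with all $\lambda_i>0$, and the point in question is $0$. Case (a) is clear.

For (b), a line parallel to the $i$-th axis meets the ball $|h-u|\le b$ in an interval centred at the $i$-th coordinate of $u$. Among intervals of a given positive length, the one centred at $0$ gives strictly the largest integral of $\exp(-\lambda_it^2/2)$. By Fubini's theorem, replacing a non-zero coordinate of $u$ by $0$ strictly increases $M(G,u)$.

Case (c) follows from (b), because
$$\int|h-u|^aG\,dh=\int_0^\infty at^{a-1}\Big(\int_{|h-u|>t}G\,dh\Big)dt.\qquad\square$$

*Proof of Theorem 3* : Fix $\rho$ as in Lemma 1 and put $e_n=u_n-T^{-1}S_n$. By Markov's inequality, $\limsup_nP(R_n>r)\to0$ as $r\to\infty$. So the first assertion follows if, for each fixed $r$,
$$e_nI(R_n\le r)\to0\quad\text{in probability}.\tag{8}$$
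Every subsequence has a further subsequence along which (1) holds almost surely at all rational $h$. It suffices to prove that (8) holds almost surely along the latter.

Fix a sample point outside the exceptional null sets, and suppose that convergence fails there. Then there are infinitely many $n$ for which $R_n\le r$ and $|e_n|$ exceeds a fixed positive number. For these $n$ we have $|S_n|\le r^\gamma$ by (3), and $|u_n|\le3r$ by Lemma 1. Thinning them out, we may suppose that
$$S_n\to s,\qquad u_n\to u\ne T^{-1}s.$$

Let $G$ be as in Lemma 2. The functions $\log Z_n$ converge to $\log G$ at rational points. By (3), which holds for every radius at least $r$, they eventually have a common Lipschitz constant on any given ball. Hence $Y_n\to G$ uniformly on balls. With (6) and dominated convergence, this gives
$$M(Y_n,v_n)\to M(G,v)\qquad\text{whenever }v_n\to v.\tag{9}$$
Passing to the limit in (5), we find that $u$ maximises $M(G,\cdot)$. This contradicts Lemma 2 and proves (8).

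By Theorem 1, $u_n$ now converges in law to $T^{-1/2}Z$. By Lemma 1,
$$\limsup E|u_n|^{m+1}\le3^{m+1}\limsup ER_n^{m+1}<\infty.$$
Thus $|u_n|^m$ is uniformly integrable for large $n$, and its expectation converges to the finite limit stated. $\square$

The same uniform integrability gives $Eg(u_n)\to Eg(T^{-1/2}Z)$ for every continuous $g$ of polynomial growth. In particular, all mixed moments converge.

## 5. Discussion of the assumptions and an example

*The condition* (A.12). For Bayes estimators J. assumes that the largest eigenvalue $\lambda$ of $T^{-1}$ has all moments. This follows from (A.1)–(A.10). Indeed, with $\pi=1$ and $a=2$, the vector $\int hY_n\,dh/\int Y_n\,dh$ exists for large $n$ and satisfies (5). The proof of Theorem 3 applies to it. Writing $Z^{(1)}$ for a coordinate of $Z$, we obtain
$$E\lambda^{m/2}\,E|Z^{(1)}|^m\le E|T^{-1/2}Z|^m<\infty.$$

*The condition* (A.11). For MPE and Bayes estimators J. also assumes that, for large $n$,
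$$E\sup_{|h|\le\varepsilon}|\nabla\log Z_n(h)-S_n|\le C\varepsilon\qquad(0<\varepsilon\le\varepsilon_0).$$
We did not need this because (A.9) includes the innermost shell, as it must for the equicontinuity used in Theorems 3 and 4 of J. If (A.9) is granted only for $i\ge i_0$ and (A.11) is added, cases (b) and (c) still follow, with two changes.

First, replace the missing terms of $K_n$ by the supremum in (A.11) at $\varepsilon_0$. Then (3) holds outside $\{\varepsilon_0<|h|<i_0\}$, which suffices for (4) and Lemma 1 when $\rho$ is large.

Secondly, let $G_n(h)=\exp(h'S_n-\frac12h'Th)$. The variables $Z_n(h)$ are uniformly integrable, since they and their limit law have mean one. So by (1), $E[|Z_n(h)-G_n(h)|I(R_n\le r)]$ tends to zero. It is also at most $1+\exp(r^\gamma|h|)$. Hence $I(R_n\le r)\int_B|Z_n-G_n|\,dh\to0$ in mean for each ball $B$, and almost surely for all balls along a subsequence. This gives (9) in cases (b) and (c).

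*The parameter set.* Convexity of $\Theta^*$ was used only in proving (4). There we needed a set of points within $r^{-\gamma}$ of $h$, joined to $h$ by segments in $H_n$, whose volume is at least a fixed negative power of $r$. Such a set also exists when $\Theta^*$ satisfies a uniform interior cone condition and $\|\delta_n\|\,\|\delta_n^{-1}\|$ is bounded. The proof then applies with a larger $N$. On the other hand, it is not enough to impose the conditions only at the points of an arbitrary open set.

*Example* : Let the observations be i.i.d. on $[0,1]$, with $\theta_0=0$ and $\delta_n=n^{-1/2}$. Let $\Theta$ be the union of $(-1,1)$ and disjoint open intervals $I_1,I_2,\dots$ in $(2,3)$. Enumerate as $A_1,A_2,\dots$ the subsets of $[0,1]$ of length $\frac12$ that are finite unions of intervals with rational endpoints. With respect to ordinary length, take the densities
$$f(x;\theta)=1+\theta(x-\tfrac12)\quad(|\theta|<1),\qquad f(x;\theta)=\tfrac12+I(x\in A_l)\quad(\theta\in I_l).$$

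On $\Theta$, conditions (A.1)–(A.8) and (A.12) hold with $T=1/12$. The score of one observation has Lipschitz constant at most 1 on $(-1,1)$ and vanishes on each $I_l$, which gives (A.9) and (A.11). Further, for some $c>0$,
$$1-\int f^{1/2}dx\ge\tfrac1{10}\int(f-1)^2dx\ge c\theta^2\qquad(\theta\in\Theta).$$
So $EZ_n^{1/2}(h)\le e^{-ch^2}$, and (A.10) follows from Markov's inequality.

Yet every finite sample lies in some $A_l$. The likelihood therefore attains its maximum $(3/2)^n$, and does so only in $(2,3)$. The MLE is not even consistent.
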